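# A Short Proof of the KKT Conditions for Non-smooth Continuous-Time Problems with Convexificators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a Karush–Kuhn–Tucker theorem, published in 2020, for non-smooth continuous-time problems with inequality constraints. At a local optimal solution satisfying a generalized Mangasarian–Fromovitz condition, the theorem provides essentially bounded multipliers for an integral stationarity inclusion. The data are assumed to have bounded upper semi-regular convexificators that depend measurably on time, the one for the objective being integrably bounded. The proof uses only separation in $\mathbb R^m$ and one measurable selection. It needs no infinite-dimensional theorem of the alternative, and it avoids a gap in the original argument.

**Keywords.** Continuous-time programming, Convexificator, Constraint qualification, Necessary optimality conditions.

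## 1 Introduction

Continuous-time programming began with Bellman's work on bottleneck processes [2]. Hanson and Mond [9] obtained Karush–Kuhn–Tucker (KKT) conditions for a nonlinear problem of this kind, and Brandão, Rojas-Medar and Silva [4] treated Lipschitz data. Many results in the area were derived from the Generalized Gordan Theorem of Zalmai [19]. Arutyunov, Zhukovskiy and Marinković [1] later pointed out that this theorem is incorrect (see also [11]).

For smooth data, do Monte and de Oliveira established KKT conditions under a full rank condition [12] and under a Mangasarian–Fromovitz condition [13]. More recently, asymptotic KKT conditions and an associated constraint qualification were developed in [14, 15], starting from Ekeland's principle and a weak maximum principle. These results also assume differentiability.

Convexificators allow one to dispense with both differentiability and Lipschitz continuity. The notion is due to Demyanov [6], its nonconvex form to Jeyakumar and Luc [10], and its upper semi-regular form to Dutta and Chandra [7, 8]. Theorem 2 of [20] states KKT conditions for continuous-time problems in terms of upper semi-regular convexificators, and the proof given there is the only one we know. It combines a calculus rule for the maximum of the constraints, two applications of the Generalized Gordan Theorem, an interchange of upper limit and integral, the formula for the support function of a set-valued integral, and a measurable decomposition of the multiplier. That argument also has a gap, since the multiplier it constructs can be unbounded (Example 1 below).

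The aim of this paper is to prove the same theorem more simply. We obtain Fritz John multipliers at almost every fixed time and choose them measurably. We then multiply the constraint multipliers by a single bounded scalar weight. The constraint qualification and the conclusion are exactly those of [20]. Optimality, measurability of the convexificators and their integrable boundedness are used in the proof in [20] without being spelled out in its statement. We state them, requiring the last only for the objective, and show that none of the three can be dropped.

The ingredients have classical precedents. Passing from an integral minimum to a pointwise condition by changing a function on a measurable set is a standard device; compare [17, Theorem 14.60]. The argument at a fixed time is the usual separation proof of the Fritz John rule; see [7, 8] for optimality conditions with convexificators. Lemma 1, which supplies the weight, is a variant of the fact that a convex subset of $\mathbb R^m$, closed or not, contains the means of the distributions it carries [18]. Related facts occur in the theory of moment problems [3]. Our contribution is to combine these ideas, and in particular to use the weight to obtain bounded multipliers from a constraint qualification that is not uniform in time.

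Section 2 describes the problem, recalls two standard tools and proves the lemma. Section 3 contains the theorem, its proof and the examples.

## 2 Notations and Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $\operatorname{co}S$ for the convex hull of $S$, and $\mathbf 1_E$ for the indicator function of $E$. Measurability on $[0,T]$ refers to the Lebesgue $\sigma$-algebra $\mathcal L$. Let $Z$ be a nonempty open subset of $L^\infty_m[0,T]$, the space of essentially bounded measurable functions with values in $\mathbb R^m$. The problem is

$$
\begin{aligned}
\text{(CTP)}\qquad \min\ \ &\Theta(R)=\int_0^T\theta(t,R(t))\,dt,\\
\text{s.t.}\ \ &\rho_i(t,R(t))\le 0,\quad i\in I=\{1,\dots,r\},\quad\text{a.e. }t\in[0,T],\\
&R\in Z.
\end{aligned}
$$

As in [20], the functions $t\mapsto\theta(t,R(t))$ and $t\mapsto\rho_i(t,R(t))$ are assumed measurable and integrable for each $R\in Z$. Let $\Omega$ be the feasible set. A point $\bar R\in\Omega$ is a *local optimal solution* if $\Theta(R)\ge\Theta(\bar R)$ for all $R\in\Omega$ in some $L^\infty$-neighborhood of $\bar R$.

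The integral of a multi-function $\Gamma$ from $[0,T]$ to $\mathbb R^m$ is the set

$$
\int_0^T\Gamma(t)\,dt=\Big\{\int_0^T\gamma(t)\,dt:\ \gamma\text{ is integrable and }\gamma(t)\in\Gamma(t)\text{ a.e.}\Big\}.
$$

We call $\Gamma$ *integrably bounded* if $\sup_{\xi\in\Gamma(t)}|\xi|\le\beta(t)$ a.e. for some integrable $\beta$.

The support function of a nonempty set $C\subset\mathbb R^m$ is $H_C(d)=\sup_{\xi\in C}\langle\xi,d\rangle$. If $C$ is compact and convex, then $H_C$ is continuous, and therefore

$$
\xi\in C\iff\langle\xi,d\rangle\le H_C(d)\quad\text{for all }d\in\mathbb Q^m. \tag{1}
$$

A multi-function $\Gamma$ with nonempty compact convex values is *measurable* if $t\mapsto H_{\Gamma(t)}(d)$ is measurable for every $d$. For such values this is equivalent to the usual definition.

We use two standard results: finite-dimensional separation and the von Neumann–Aumann selection theorem.

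**Proposition 1** ([16, Theorem 11.3 and Corollary 11.4.2]). *Let $K\subset\mathbb R^m$ be nonempty and convex, and let $b\notin K$. Then there is $p\in\mathbb R^m$ such that $\langle p,k\rangle\le\langle p,b\rangle$ for all $k\in K$, with strict inequality for at least one $k$. If $K$ is compact, $p$ can be chosen with $H_K(p)<\langle p,b\rangle$.*

**Theorem 1** ([5, Theorem III.22]). *Let $G\subset[0,T]\times\mathbb R^N$ belong to the product of $\mathcal L$ and the Borel $\sigma$-algebra. If $\{z:(t,z)\in G\}$ is nonempty for a.e. $t$, then there is a measurable function $z$ with $(t,z(t))\in G$ a.e.*

Let $\psi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be finite at $y$. A closed set $\partial^*\psi(y)\subset\mathbb R^m$ is an *upper semi-regular convexificator* (u.s.r.c.) of $\psi$ at $y$ if

$$
\psi^+(y;d):=\limsup_{s\downarrow0}\frac{\psi(y+sd)-\psi(y)}{s}\le\sup_{\xi\in\partial^*\psi(y)}\langle\xi,d\rangle\quad\text{for all }d\in\mathbb R^m. \tag{2}
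$$

Taking $d=0$ shows that such a set is nonempty. If it is bounded, its convex hull is compact.

The following lemma lets a bounded weight take the place of the possibly unbounded function $1/a$.

**Lemma 1.** *Let $f:[0,T]\to\mathbb R^m$ be integrable, and let $a$ be measurable with $0<a(t)\le1$ a.e. Then there is $w\in L^\infty[0,T]$, $w\ge0$, such that*

$$
\int_0^Tw(t)a(t)f(t)\,dt=\int_0^Tf(t)\,dt.
$$

*Proof.* As $w$ ranges over the nonnegative elements of $L^\infty[0,T]$, the left side ranges over a convex cone $K\subset\mathbb R^m$ containing $0$. Suppose that $b=\int_0^Tf\,dt$ is not in $K$, and take $p$ from Proposition 1. Since $K$ is a cone containing $0$,

$$
\langle p,k\rangle\le0\le\langle p,b\rangle\quad\text{for all }k\in K.
$$

Choosing for $w$ the indicator of $\{t:\langle p,f(t)\rangle>0\}$ and using $a>0$, we get $\langle p,f\rangle\le0$ a.e. The integral of this function is $\langle p,b\rangle\ge0$, so $\langle p,f\rangle=0$ a.e. Hence $\langle p,k\rangle=0=\langle p,b\rangle$ for every $k\in K$. This contradicts the strict inequality in Proposition 1. ∎

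## 3 Main Results

We first recall the generalized Mangasarian–Fromovitz constraint qualification (GMFCQ).

**Definition 1** ([20]). GMFCQ holds at $\bar R\in\Omega$ if there is a nonzero $v\in L^\infty_m[0,T]$ such that, for each $i\in I$,

$$
\sup_{\zeta\in\partial^*\rho_i(t,\bar R(t))}\langle\zeta,v(t)\rangle<0\quad\text{for a.e. }t\text{ with }\rho_i(t,\bar R(t))=0.
$$

**Theorem 2.** *Let $\bar R$ be a local optimal solution of (CTP). Suppose that, for a.e. $t$, the functions $\theta(t,\cdot)$ and $\rho_i(t,\cdot)$, $i\in I$, have bounded u.s.r.c. at $\bar R(t)$. Assume that the multi-functions*

$$
C_0(t)=\operatorname{co}\partial^*\theta(t,\bar R(t)),\qquad C_i(t)=\operatorname{co}\partial^*\rho_i(t,\bar R(t)),\quad i\in I,
$$

*are measurable and that $C_0$ is integrably bounded. If GMFCQ holds at $\bar R$, then there is $\lambda\in L^\infty_r[0,T]$ such that*

$$
0\in\int_0^T\Big[\operatorname{co}\partial^*\theta(t,\bar R(t))+\sum_{i=1}^r\lambda_i(t)\operatorname{co}\partial^*\rho_i(t,\bar R(t))\Big]dt, \tag{3}
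$$

$$
\lambda_i(t)\ge0,\qquad\lambda_i(t)\rho_i(t,\bar R(t))=0,\qquad\text{a.e. }t\in[0,T],\ i\in I. \tag{4}
$$

*Proof.* Put $\rho_0=\theta$ and $J(t)=\{0\}\cup\{i\in I:\rho_i(t,\bar R(t))=0\}$.

*Step 1: the Fritz John condition at a fixed time.* We claim that

$$
0\in K(t):=\operatorname{co}\bigcup_{i\in J(t)}C_i(t)\quad\text{for a.e. }t. \tag{5}
$$

Choose $\varepsilon>0$ so that the $\varepsilon$-ball about $\bar R$ lies in $Z$ and contains no feasible point with a smaller objective value. For $q\in\mathbb Q^m$ with $|q|<\varepsilon$, let

$$
E_q=\big\{t:\ \theta(t,\bar R(t)+q)<\theta(t,\bar R(t))\ \text{ and }\ \rho_i(t,\bar R(t)+q)\le0\text{ for all }i\in I\big\}.
$$

This set is measurable because $\bar R+q\in Z$. It is null, since otherwise $\bar R+q\mathbf 1_{E_q}$ would be a better feasible point in the ball.

Fix $t$ outside these countably many null sets and outside the exceptional null sets of the hypotheses. Suppose that $0\notin K(t)$. The set $K(t)$ is compact and convex, so Proposition 1 gives $d$ with $H_{K(t)}(d)<0$. By continuity of $H_{K(t)}$ we may take $d\in\mathbb Q^m$. By (2):

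- for $i\in J(t)$, we have $\rho_i^+(t,\bar R(t);d)<0$;
- for $i\in I\setminus J(t)$, we have $\rho_i^+(t,\bar R(t);d)<+\infty$, while $\rho_i(t,\bar R(t))<0$.

Thus $t\in E_{d/n}$ for all large integers $n$. This contradicts the choice of $t$ and proves (5).

*Step 2: a measurable choice.* Each $C_i(t)$ is nonempty and convex. So (5) says that, for a.e. $t$, there are numbers $\alpha_0,\dots,\alpha_r\ge0$ and vectors $\xi_i\in C_i(t)$, $0\le i\le r$, with

$$
\sum_{i=0}^r\alpha_i=1,\qquad\sum_{i=0}^r\alpha_i\xi_i=0,\qquad\alpha_i\rho_i(t,\bar R(t))=0\quad(i\in I). \tag{6}
$$

By (1), these requirements amount to countably many equations and inequalities between product-measurable functions of $(t,\alpha,\xi)$. Theorem 1 therefore gives measurable functions $\alpha_i(t)$, $\xi_i(t)$ that satisfy them a.e.

Moreover, $\alpha_0(t)>0$ a.e. Indeed, where $\alpha_0(t)=0$, the remaining $\alpha_i(t)$ sum to $1$ and vanish for the inactive constraints. At almost every such $t$, GMFCQ would give $0=\sum_{i\in I}\alpha_i(t)\langle\xi_i(t),v(t)\rangle<0$.

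*Step 3: the weight.* The function $\xi_0$ is integrable because $C_0$ is integrably bounded. By Lemma 1, there is $w\in L^\infty[0,T]$, $w\ge0$, with $\int_0^Tw\alpha_0\xi_0\,dt=\int_0^T\xi_0\,dt$. Set

$$
\lambda_i=w\alpha_i,\qquad i\in I.
$$

Then $0\le\lambda_i\le w$, so $\lambda\in L^\infty_r[0,T]$, and (4) follows from (6). Also by (6),

$$
\xi_0+\sum_{i=1}^r\lambda_i\xi_i=\xi_0-w\alpha_0\xi_0\quad\text{a.e.}
$$

The left side is a selection of the multi-function in (3). The right side is integrable and has integral zero. This proves (3). ∎

**Remark 1.** The proof does not use the convexity of $Z$ or the continuity of $\theta(t,\cdot)$ and $\rho_i(t,\cdot)$, both of which are assumed in [20]. It also gives a pointwise condition: the measurable functions $\mu_i=\alpha_i/\alpha_0$ satisfy (4) and

$$
0\in C_0(t)+\sum_{i=1}^r\mu_i(t)C_i(t)\quad\text{a.e. }t\in[0,T]. \tag{7}
$$

In the examples below, $T=m=r=1$, $Z=L^\infty[0,1]$ and $\bar R=0$. In each of them GMFCQ holds with $v\equiv1$. The first shows that (7) may have no bounded solution, which is the reason for Step 3.

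**Example 1.** Let $\theta(t,x)=x$ and $\rho_1(t,x)=-tx$, with convexificators $\{1\}$ and $\{-t\}$. All hypotheses of Theorem 2 hold, and $\lambda_1\equiv2$ satisfies (3) and (4). However, (7) forces $\mu_1(t)=1/t$, which is not even integrable.

This example also locates the gap in [20]. For these data, the proof there uses the Generalized Gordan Theorem to obtain a function $\mu$ with

$$
\int_0^1(1-t\mu(t))\,d(t)\,dt\ge0\quad\text{for all }d\in L^\infty[0,1],
$$

and then takes $\lambda_1=\mu$. The inequality forces $\mu(t)=1/t$ a.e., so this multiplier is not in $L^\infty[0,1]$.

The second example shows that none of the three assumptions left implicit in the statement in [20] can be removed. In each case all the other hypotheses of Theorem 2 hold.

**Example 2.** Let $\rho_1(t,x)=-x$, with convexificator $\{-1\}$.

(a) *Optimality.* Take $\theta(t,x)=-x$, with convexificator $\{-1\}$. Then $\int_0^1(-1-\lambda_1)\,dt<0$ for all $\lambda_1\ge0$, so (3) fails.

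(b) *Measurability.* Take $\theta(t,x)=\min\{x,2x\}$. Both $\{1\}$ and $\{2\}$ are u.s.r.c. at $0$, so we may choose $\partial^*\theta(t,0)=\{1+\mathbf 1_N(t)\}$ with $N$ non-measurable. For measurable $\lambda_1$, the function $1+\mathbf 1_N-\lambda_1$ is not measurable. The integral in (3) is then empty.

(c) *Integrable boundedness.* Take $\theta(t,x)=\arctan(x/t)$ for $t>0$, with convexificator $\{1/t\}$. For essentially bounded $\lambda_1$, the function $1/t-\lambda_1(t)$ is not integrable. The integral in (3) is again empty.

## 4 Conclusion

With its implicit assumptions made explicit, the KKT theorem of [20] follows from two separations in $\mathbb R^m$ and one measurable selection. The first separation gives Fritz John multipliers at almost every time. The second converts them into essentially bounded KKT multipliers, which is possible because (3) is an inclusion in a finite-dimensional space. Example 1 shows that bounded multipliers for the pointwise inclusion (7) require stronger hypotheses.

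## References

[1] A. V. Arutyunov, S. E. Zhukovskiy, B. Marinković, Theorems of the alternative for systems of convex inequalities, *Set-Valued Var. Anal.* 27 (2019), 51–70.

[2] R. Bellman, Bottleneck problems and dynamic programming, *Proc. Natl. Acad. Sci. USA* 39 (1953), 947–951.

[3] J. M. Borwein, A. S. Lewis, Duality relationships for entropy-like minimization problems, *SIAM J. Control Optim.* 29 (1991), 325–338.

[4] A. J. V. Brandão, M. A. Rojas-Medar, G. N. Silva, Nonsmooth continuous-time optimization problems: necessary conditions, *Comput. Math. Appl.* 41 (2001), 1477–1486.

[5] C. Castaing, M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. 580, Springer, 1977.

[6] V. F. Demyanov, *Convexification and concavification of a positively homogeneous function by the same family of linear functions*, Report, Università di Pisa, 1994.

[7] J. Dutta, S. Chandra, Convexifactors, generalized convexity, and optimality conditions, *J. Optim. Theory Appl.* 113 (2002), 41–64.

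[8] J. Dutta, S. Chandra, Convexifactors, generalized convexity and vector optimization, *Optimization* 53 (2004), 77–94.

[9] M. A. Hanson, B. Mond, A class of continuous convex programming problems, *J. Math. Anal. Appl.* 22 (1968), 427–437.

[10] V. Jeyakumar, D. T. Luc, Nonsmooth calculus, minimality, and monotonicity of convexificators, *J. Optim. Theory Appl.* 101 (1999), 599–621.

[11] A. Jović, New optimality conditions in vector continuous-time programming, *Yugosl. J. Oper. Res.* 31 (2021), 329–338.

[12] M. R. C. do Monte, V. A. de Oliveira, Necessary optimality conditions for continuous-time optimization problems with equality and inequality constraints, arXiv:1802.03378 (2018).

[13] M. R. C. do Monte, V. A. de Oliveira, Necessary conditions for continuous-time optimization under the Mangasarian–Fromovitz constraint qualification, *Optimization* 69 (2020), 777–798.

[14] M. R. C. do Monte, R. B. Moreira, V. A. de Oliveira, Asymptotic KKT conditions for continuous-time nonlinear programming, arXiv:2605.12751 (2026).

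[15] R. B. Moreira, M. R. C. do Monte, V. A. de Oliveira, A new constraint qualification for continuous-time nonlinear programming based on asymptotic KKT conditions, arXiv:2605.29898 (2026).

[16] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[17] R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[18] H. Rubin, O. Wesler, A note on convexity in Euclidean $n$-space, *Proc. Amer. Math. Soc.* 9 (1958), 522–523.

[19] G. J. Zalmai, A continuous-time generalization of Gordan's transposition theorem, *J. Math. Anal. Appl.* 110 (1985), 130–140.

[20] Necessary optimality conditions for non-smooth continuous-time problems using convexificators, *Control Optim. Appl. Math. (COAM)* 5(1) (2020).
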